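# A Fourth-Root Law for Reinforcement Learning with State–Action Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract:** State–action equivalence is meant to make the cost of reinforcement learning independent of the number of states. We determine that cost for an agent that learns along a single trajectory of an arbitrarily large discounted MDP. Suppose there are $C$ known classes, each with an unknown distribution over $K$ outcomes, $A$ actions, and effective horizon $H$. We show that, up to logarithmic factors in $K$ and $T$, the minimax regret over $T$ steps is

$$\min\Big\{T,\ \ \sqrt{CHKT},\ \ (CH)^{3/4}(K\log A)^{1/4}\sqrt T,\ \ \sqrt C\,(\log A)^{1/4}(HT)^{3/4}\Big\}.$$

The lower bound holds for $C=2$, and for every $C\ge2$ once $H\log A\ge6\log T$. The parametric rate $\sqrt{KT}$ is therefore not optimal: the dependence on a large number of outcomes is $K^{1/4}$. On the other hand, $\sqrt T$ regret with only logarithmic dependence on $K$ is impossible, and the optimal exponent is then $3/4$. This is so even with two classes, two actions, and full observation of the noise. The obstacle is that the current state can record the data from which the agent has learned.

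**Keywords:** reinforcement learning; Markov decision process; equivalence structure; minimax regret; adaptive data analysis

## 1. Introduction

Many Markov decision processes (MDPs) have a huge number of states but few sources of randomness. A robot slips in the same way in most cells of a grid, and a warehouse faces the same demand at every stock level. State–action equivalence [1–3] models this. The state–action pairs are divided into $C$ classes, and pairs in one class have the same transition distribution up to a known relabeling of next states. A transition observed at one pair then serves as a sample for its whole class.

Lyu, Côme, Zhang, and Talebi [1] built a variant of Q-learning, QL-ES, on this observation. Their analysis and experiments support an appealing thesis: with the structure known, the difficulty of learning is governed by the classes, however many states there are. They name regret minimization as a direction for further work.

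We ask what the thesis amounts to when the number of states is unrestricted. Two answers suggest themselves. If each class has $K$ possible outcomes, there are about $CK$ unknown parameters, which suggests regret of order $\sqrt{CKT}$. This is the type of guarantee proved in [2,4]. Alternatively, a decision needs only a few expectations under each class distribution, and an expectation can be estimated at a rate that does not depend on $K$. This suggests $\sqrt{CT}$.

Neither answer is correct. The second overlooks that the current state is a function of past outcomes. In a grid world, for instance, the agent's position is the sum of its past displacements. The expectations it needs today are therefore selected by the same data with which it estimates them. The first overlooks that such selection cannot mislead a well-designed agent very often, because later samples expose its mistakes.

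**Contributions.** We determine the minimax regret over all state spaces up to logarithmic factors.

- Theorem 1 gives the upper bound. For fixed $C$, $A$, and $H$, it is $\tilde O(\min\{K,T\}^{1/4}\sqrt T)$. It needs no mixing, coverage, or reset assumption, and it does not involve the number of states even inside a logarithm. It is sublinear for any $K$ polynomial in $T$, whereas the parametric bound is vacuous for $K\ge T$.
- Theorem 2 gives a lower bound that matches it jointly in $C$, $K$, $A$, $H$, and $T$. The hard environments are fixed MDPs whose rewards and structure are known to the agent.

Both results are information-theoretic. We do not give a computationally efficient algorithm.

## 2. Related Work

**Equivalence and exogenous noise.** Sharing outcome distributions between states goes back at least to relocatable action models [3]. Asadi et al. [2] defined the equivalence structure and proposed C-UCRL. It uses an $L_1$ confidence ball for each class, so its regret grows with the square root of the number of outcomes. Ref. [1] treats off-policy learning with a model-free method.

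An MDP with a single class is a system with known dynamics and observed i.i.d. noise. For episodic problems of this kind, Wan et al. [4] obtain regret that is free of the state space and grows as the square root of the effective dimension of the noise. Their minimax rate does not involve the number of actions. Maran et al. [5] obtain leading terms that depend only on the exogenous part of the state space. Pla et al. [6] prove PAC bounds that are free of the number of i.i.d. contexts, for a finite controlled state space and with sampling oracles. Discounted regret in unstructured MDPs is studied in [7,8]. To our knowledge, neither the $K^{1/4}$ upper bound nor the $T^{3/4}$ lower bound has appeared for these models.

**Adaptively chosen questions.** The danger of reusing data for questions that depend on it is the subject of adaptive data analysis [9,10]. Closest to our lower bound is Elder [11], who used error-correcting codes to make a posterior very uncertain in one data-dependent direction. We need such uncertainty at most times along a trajectory, with a small alphabet, and against an agent that chooses what to sample. Our proof uses the pinning argument of [12,13] and a selection-bias bound in the style of [14]. The exponent $3/4$ also occurs in dimension-free linear contextual bandits [15,16], where only a scalar reward is observed. Here the agent sees the whole outcome.

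**Bayesian regret analysis.** Our algorithm is a relative of posterior sampling [17], with geometric episodes as in [18]. The analysis follows the information-theoretic approach of [19], and we pass to worst-case regret by minimax duality as in [20,21]. The usual argument charges regret to the total information gained about the model, which is of order $CK$. Our improvement comes from charging it to changes in the posterior mean (Lemmas A3 and A4).

## 3. Problem Formulation

We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. The symbols TV, KL, and $I$ denote total variation distance, Kullback–Leibler divergence, and mutual information. The relations $\lesssim$ and $\gtrsim$ hide universal constants.

### 3.1. Discounted Markov Decision Processes

We consider an MDP with a finite state space $\mathcal S$ of arbitrary size $S$, with $A\ge2$ actions, rewards $r(s,a)\in[0,1]$, and discount factor $\gamma\in[1/2,1)$. We set $H=1/(1-\gamma)$. The optimal value and action-value functions are $V^*$ and $Q^*$.

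### 3.2. Equivalence Classes

**Definition 1** (Equivalence structure, after [1,2]). An equivalence structure with $C$ classes and $K\ge2$ outcomes assigns to each pair $(s,a)$ a class $c(s,a)\in[C]$ and an injective profile mapping $\sigma_{s,a}:[K]\to\mathcal S$. Given distributions $p=(p_1,\dots,p_C)$ on $[K]$, the transition function is
$$P(\sigma_{s,a}(x)\mid s,a)=p_{c(s,a)}(x).$$

Ref. [1] takes $K=S$. A smaller $K$ means that the possible successors of each pair are known. We allow empty classes, and classes whose distributions happen to agree. As in [1], we assume the following.

**Assumption 1.** The agent knows $r$, $\gamma$, the classes, and the profile mappings. It does not know $p$.

### 3.3. The Online Learning Problem

The agent starts in a known state $s_0$. At time $t$ it chooses $a_t$. An outcome $x_t\sim p_{c_t}$ is drawn, where $c_t=c(s_t,a_t)$, and the next state is $\sigma_{s_t,a_t}(x_t)$. By injectivity, the agent observes $x_t$. Its regret is
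$$\mathfrak R_T=\mathbb E\sum_{t<T}\big(V^*(s_t)-Q^*(s_t,a_t)\big).$$
By telescoping, this is within $H$ of the discounted regret $\mathbb E\sum_{t<T}((1-\gamma)V^*(s_t)-r(s_t,a_t))$ of [7]. In particular, $\mathfrak R_T\le T+H$.

We study
$$\mathfrak R^*_T=\sup_{(\mathcal S,s_0,r,c,\sigma)}\ \inf_{\text{agent}}\ \sup_p\ \mathfrak R_T,$$
with $C$, $K$, $A$, and $\gamma$ fixed. The order of the operations lets the agent be designed for the given structure.

## 4. The PM-ES Algorithm

PM-ES stands for probability matching with equivalence structure. It takes a finitely supported prior on $p$ and imitates an expert who knows $p$.

Fix an optimal policy $\pi_p^*$ for every $p$. Given a distribution $\Pi$ on $p$ and a state $s$, the *expert law* $\mathsf P^*$ is the law of the action–outcome sequence obtained by drawing $p\sim\Pi$ and running $\pi_p^*$ from $s$ in the MDP defined by $p$.

**Algorithm 1** PM-ES

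For episodes $e=1,2,\dots$:

1. Form the expert law $\mathsf P^*$ from the current posterior and the current state.
2. Draw each action from its conditional law under $\mathsf P^*$, given the actions and outcomes of the episode so far. If these have probability zero under $\mathsf P^*$, play a fixed default action.
3. After each step, end the episode with probability $1-\gamma$.

The episodes are internal to the algorithm, and the state is never reset.

## 5. Theoretical Guarantees

Define the effective dimension
$$D=\min\Big\{K,\ \sqrt{CKH\log A},\ \sqrt{TH\log A}\Big\}.$$

**Theorem 1.** *Let $T\ge H$. For every equivalence structure and every finitely supported prior, the regret of PM-ES averaged over the prior is at most a universal constant times*
$$\log^4(KT)\,\min\big\{T,\sqrt{CHDT}\big\}.$$
*The same bound holds for $\mathfrak R_T^*$.*

**Theorem 2.** *There is a universal constant $\kappa_0$ with the following property. Let $K\ge\kappa_0$, $T\ge\kappa_0$, and $T\ge\kappa_0CH\log T$. Suppose that $C=2$, or that $C>2$ and $H\log A\ge6\log T$. Then*
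$$\mathfrak R_T^*\gtrsim\frac1{\log T}\min\big\{T,\sqrt{CHDT}\big\}.$$

The proofs are in Appendices A and B. Since $\mathfrak R^*_T$ is nondecreasing in $C$, the case $C=2$ already settles the dependence on $K$, $A$, $H$, and $T$ for each fixed $C\ge2$. Table 1 lists the three regimes.

**Table 1.** Minimax regret, up to logarithmic factors and the trivial bound $T$.

| Number of outcomes | Regret |
|---|---|
| $K\le CH\log A$ | $\sqrt{CHKT}$ |
| $CH\log A\le K\le T/C$ | $(CH)^{3/4}(K\log A)^{1/4}\sqrt T$ |
| $K\ge T/C$ | $\sqrt C\,(\log A)^{1/4}(HT)^{3/4}$ |

**Where the fourth root comes from.** Here is an informal account for constant $C$, $A$, and $H$. After about $T$ samples, the posterior mean has KL risk at most about $K/T$. Suppose that a decision is still uncertain at scale $\varepsilon$. The next $\varepsilon^{-2}$ samples resolve it and lower the risk by about $\varepsilon^2$. If most decisions are this uncertain, then $T$ steps lower the risk by $T\varepsilon^4$. Hence $T\varepsilon^4\lesssim K/T$, and the regret $T\varepsilon$ is at most about $K^{1/4}\sqrt T$. Theorem 2 shows that an environment can keep the agent uncertain at this scale throughout.

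**Comparison with bounds that depend on the classes alone.** Some dependence on $K$ is unavoidable. The next example uses the coding idea of [11].

**Proposition 1.** *For $C=1$, $A=2$, and some $K=2^{O(T^2)}$, we have $\mathfrak R^*_T\ge\gamma T/8$.*

*Proof.* Draw independent uniform secrets $z_t\in\mathbb F_2^{t+1}$ for $t<T$. An outcome consists, for each $t$, of a uniform vector in $\mathbb F_2^{t+1}$ and its inner product with $z_t$. The state records all outcomes and the last action.

At time $t$, with probability at least $1/2$, exactly two values of $z_t$ agree with the data, and they are equally likely. In that case the two actions name these values. The next state pays 1 if the named value agrees with the new outcome, and the action has no other effect. The wrong action has gap $\gamma/2$. ∎

**Remark 1.** Theorem 1 of [1] states a sup-norm guarantee that depends on the state space only through a class cover time. The union bound in its Lemma A2 runs over classes, but it must run over pairs, so a factor $\log(SA)$ is missing.

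No estimator avoids a dependence on $S$. Take $\mathcal S=\mathbb F_2^{2k}$, a single action, $\sigma_s(x)=s+x$, and $\gamma=1/2$. Let $f(x)=(-1)^{x_1x_2+\dots+x_{2k-1}x_{2k}}$, $r=(1+f)/2$, and
$$p^{j}(x)=\frac1S\Big(1+\frac{f(x+j)-2^{-k}}2\Big).$$
This chain is uniformly ergodic and has one class. The translates of $f$ are orthogonal, so
$$Q^*(s)=r(s)+\text{const}+\tfrac18\mathbb I\{s=j\}+O(1/S),$$
where the constant does not depend on $j$. For large $S$, an estimate with sup-norm error $1/20$ identifies $j$. By Fano's inequality, this takes $\Omega(\log S)$ samples.

## 6. Conclusions

State–action equivalence does make online learning possible on arbitrarily large state spaces. The cost is set by neither the number of classes nor the number of parameters alone. It grows as the fourth root of the number of outcomes until it reaches order $T^{3/4}$.

Our upper bound obtains the worst-case agent by duality, and that agent is neither efficient nor model-free. Attaining the same rate with a method as simple as QL-ES is open. So is the exact dependence on $C$ when $H\log A<6\log T$.

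## Appendix A. Regret of PM-ES: Proof of Theorem 1

### Appendix A.1. Notations

We may assume $T\ge CH$, since otherwise $\mathfrak R_T\le2T$ suffices. Put
$$\iota=\log(KT),\quad h=\lceil3H\log T\rceil,\quad L=h\log(AK),\quad K'=\min\{K,T/C\}.$$
Note that $L\lesssim\iota^2H\log A$ and $D=\min\{K,\sqrt{CK'H\log A}\}$.

Episode $e$ starts at time $t_e$ and has length $\ell_e$. Let $N$ be the number of episodes that start before $T$. We let the last one run to its end. Let $Z_e$ be an action–outcome sequence of length $\ell_e$, generated by $\pi_p^*$ from $s_{t_e}$ with the true $p$ and fresh randomness. Let $G_e^*$ and $G_e$ be the undiscounted rewards of $Z_e$ and of the real episode.

Since $\mathbb P(\ell_e>u)=\gamma^u$, the Bellman equation shows that the expected sum of gaps in episode $e$, given its past, is the conditional mean of $G_e^*-G_e$. Gaps are nonnegative, so the averaged regret is at most
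$$\mathbb E\sum_{e\le N}(G_e^*-G_e).\tag{A1}$$

The event that some $\ell_e$ with $e\le T$ exceeds $h$ contributes at most $T\gamma^h(T+h+H)\lesssim1$. From now on we condition on all episode lengths and assume that this event does not occur. Then $N$ and the $t_e$ are deterministic, and the last episode ends by time $T'=T+h\lesssim T\iota$. For the analysis only, we continue after it by sampling the classes in round-robin order forever.

Let $\mathcal F_t$ be the history before step $t$, let $\mathbb E_e=\mathbb E[\cdot\mid\mathcal F_{t_e}]$, and let $\bar p^{\,t}=\mathbb E[p\mid\mathcal F_t]$. Class $c$ is visited $n_{e,c}$ times before episode $e$ and $N_{e,c}$ times during it. Let $\tau_c(n)$ be the first time at which $n$ outcomes of class $c$ have been observed. The potential
$$\phi_c(t)=\mathbb E\big[\mathrm{KL}(p_c\|\bar p_c^{\,t})\mid\mathcal F_t\big]\in[0,\log K]$$
is a supermartingale, because the posterior mean minimizes expected KL loss.

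For a parameter $\lambda\in(0,1]$, define
$$w(n)=h+\lfloor\lambda\min\{n,T/C\}\rfloor,\qquad w_{e,c}=w(n_{e,c}),$$
$$\Delta_{e,c}=\phi_c(t_e)-\mathbb E_e\,\phi_c\big(\tau_c(n_{e,c}+w_{e,c})\big),\qquad I_{e,c}=\mathbb E_e\,\mathrm{KL}\big(\mathbb E_e[p_c\mid Z_e]\,\big\|\,\bar p_c^{\,t_e}\big).$$
Thus $I_{e,c}$ is the information that the expert's trajectory carries about a new outcome of class $c$. The quantity $\Delta_{e,c}\ge0$ is the expected fall in the potential over the next $w_{e,c}$ visits to that class.

Finally, let $u_c\ge0$ be costs that are known at the start of episode $e$. We *cut* a trajectory just before the outcome of the first step at which the accumulated cost $\sum_iu_{c_i}$, including that step, exceeds 1. The earlier steps are *kept*. Let $\mathsf P^*_e$ and $\mathsf P_e$ be the conditional laws of the cut expert trajectory and the cut real episode. Let $d_c$ be the expected number of kept steps in class $c$ under $\mathsf P_e^*$, and put
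$$\bar u_e=\mathbb E_e\min\Big\{1,\sum_cN_{e,c}u_c\Big\}.$$

The following lemmas are proved in Appendix C.

**Lemma A1.** *Let $\mathsf P,\mathsf Q$ be laws of a finite sequence over a finite alphabet. Let $k_i$ be the KL divergence between their conditional laws of the $i$-th term given the past. Then $\mathrm{TV}(\mathsf P,\mathsf Q)\le3\,\mathbb E_{\mathsf P}\sqrt{\sum_ik_i}$.*

**Lemma A2.** *If a law $\mathsf Q$ satisfies $\mathrm{TV}(\mathsf P_e^*,\mathsf Q)\le\vartheta+\frac12\sum_cd_cu_c$, then*
$$\mathbb E_e[G_e^*-G_e]\le2h\big(\vartheta+\bar u_e+\mathrm{TV}(\mathsf P_e,\mathsf Q)\big).$$

**Lemma A3.** *In every episode, $\sum_cw_{e,c}(I_{e,c}-\Delta_{e,c})_+\le L$.*

**Lemma A4.** *We have*
$$\sum_{e\le N}\sum_c\frac{N_{e,c}}{w_{e,c}}\lesssim\frac{C\iota}\lambda,\qquad\mathbb E\sum_{e\le N}\sum_cN_{e,c}\Delta_{e,c}\lesssim C\iota^2(L+\lambda K').$$

**Lemma A5.** *Let $\hat p_{c,n}(x)=(n_x+1)/(n+K)$, where $n_x$ counts $x$ among the first $n$ outcomes of class $c$. Then*
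$$\mathbb E\,\mathrm{KL}(p_c\|\hat p_{c,n})\le\log\frac{n+K}{n+1}.$$
*Moreover, for a universal $\kappa_1$, with probability at least $1-T^{-3}$,*
$$\mathrm{KL}(p_c\|\hat p_{c,n})\le\frac{\kappa_1K\iota^2}{n+1}\quad\text{for all }c\text{ and all }n\le T'.$$

### Appendix A.2. Proof of Theorem 1

**Case 1: $K'\ge CL$.** Set
$$\lambda=\sqrt{\frac L{CK'}}\le\frac1C,\qquad\mu=\lambda N,\qquad\rho=\sqrt{\frac{\lambda NL}C},\qquad\iota_1=1+\log(hCT')\lesssim\iota.$$
Fix an episode and drop $e$ from $w_{e,c}$, $\Delta_{e,c}$, and $I_{e,c}$. Use the costs
$$u_c=3\sqrt{\iota_1}\Big(\frac\rho{w_c}+\frac{\mu\Delta_c}\rho\Big).$$
Let $\mathsf Q_e$ be the law of the cut trajectory when actions follow the rule of PM-ES and outcomes are drawn from the frozen mean $\bar p^{\,t_e}$. The laws $\mathsf P_e^*$, $\mathsf P_e$, and $\mathsf Q_e$ have the same conditional laws for actions.

*Comparing the expert with $\mathsf Q_e$.* Let $v_c=\min\{w_c,\ \mu d_c+1/C\}$, which lies in $[1/C,T']$. Let $Z^i$ be the expert's trajectory up to and including its $i$-th action, and put
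$$Y_i=\sum_cv_c\,\mathrm{KL}\big(\mathbb E_e[p_c\mid Z^i]\,\big\|\,\bar p_c^{\,t_e}\big).$$
Define $Y$ in the same way from all of $Z_e$. Convexity gives $Y_i\le\mathbb E_e[Y\mid Z^i]$. By Lemma A3 and $\Delta_c\le\log K\le L$,
$$\mathbb E_eY=\sum_cv_cI_c\le L+\sum_cv_c\Delta_c\le2L+\mu\sum_cd_c\Delta_c.\tag{A2}$$

The divergence between $\mathsf P_e^*$ and $\mathsf Q_e$ at the $i$-th outcome satisfies $k_i\le Y_i/v_{c_i}$. For kept steps, put
$$W_i=\sum_{j\le i}\frac1{v_{c_j}},\qquad\omega_i=\frac1{v_{c_i}W_i}.$$
Put $\omega_i=0$ for the other steps, and let $W$ be the sum of $1/v_{c_i}$ over all kept steps. Then $\sum_ik_i\le W\sum_i\omega_iY_i$. Every $W_i$ lies in $[1/T',hC]$, so $\sum_i\omega_i\le\iota_1$. As $\omega_i$ is a function of $Z^i$,
$$\mathbb E_e\sum_i\omega_iY_i\le\iota_1\mathbb E_eY.$$
Also,
$$\mathbb E_eW=\sum_c\frac{d_c}{v_c}\le\sum_c\frac{d_c}{w_c}+\frac C\mu.$$
Lemma A1, Cauchy–Schwarz, and (A2) give
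$$\mathrm{TV}(\mathsf P_e^*,\mathsf Q_e)\le3\sqrt{\iota_1\Big(\sum_c\frac{d_c}{w_c}+\frac C\mu\Big)\Big(2L+\mu\sum_cd_c\Delta_c\Big)}\le\vartheta+\frac12\sum_cd_cu_c.$$
Here $\vartheta=\frac32\sqrt{\iota_1}(\rho C/\mu+2L/\rho)$, and the last step uses $\sqrt{xy}\le(\rho x+y/\rho)/2$. So Lemma A2 applies.

*Comparing the agent with $\mathsf Q_e$.* The process $\mathrm{KL}(\bar p_c^{\,t}\|\bar p_c^{\,t_e})$ is a submartingale for $t\ge t_e$. Hence
$$\mathrm{KL}(\mathsf P_e\|\mathsf Q_e)\le h\sum_c\mathbb E_e\mathrm{KL}\big(\bar p_c^{\,t_{e+1}}\|\bar p_c^{\,t_e}\big)=h\sum_c\big(\phi_c(t_e)-\mathbb E_e\phi_c(t_{e+1})\big).$$
In expectation, these terms sum to at most $hC\log K\le CL$. By Pinsker's inequality, $\mathbb E\sum_e\mathrm{TV}(\mathsf P_e,\mathsf Q_e)\le\sqrt{NCL}$.

*Summing over episodes.* By Lemma A4,
$$N\vartheta+\mathbb E\sum_e\bar u_e\lesssim\iota^{5/2}\Big[\frac{\rho C}\lambda+\frac N\rho\big(L+\lambda CL+\lambda^2CK'\big)\Big]\lesssim\iota^{5/2}\sqrt{\frac{NCL}\lambda}.$$
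In the present case, $L/\lambda=\sqrt{CK'L}$ is at most $K$, and hence $L/\lambda\lesssim\iota D$. Lemma A2 now yields
$$\mathbb E\sum_{e\le N}(G^*_e-G_e)\lesssim h\,\iota^3\sqrt{NCD}.\tag{A3}$$

**Case 2: $K'<CL$.** Here $K'\lesssim\iota D$. If $K'=T/C$, the trivial bound $2T$ proves the claim. So let $K'=K$.

Put $\vartheta_0=\sqrt{CK\iota^3/N}$ and $u_c=\kappa_1K\iota^2/(\vartheta_0(n_{e,c}+1))$. Define $\mathsf Q_e$ as before, but with outcomes drawn from $\hat p_{c,n_{e,c}}$. Let $\xi_e$ be $h\log(T'+K)$ times the conditional probability that the event of Lemma A5 fails. We always have $\mathrm{KL}(p_c\|\hat p_{c,n})\le\log(T'+K)$. The chain rule and convexity therefore give
$$\mathrm{KL}(\mathsf P_e^*\|\mathsf Q_e)\le\vartheta_0\sum_cd_cu_c+\xi_e,\qquad\mathrm{KL}(\mathsf P_e\|\mathsf Q_e)\le\vartheta_0\bar u_e+\xi_e.$$
By Pinsker's inequality and Lemma A2,
$$\mathbb E_e[G_e^*-G_e]\lesssim h\big(\vartheta_0+\bar u_e+\sqrt{\xi_e}\big).$$

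At most $O(C\iota)$ episodes have $N_{e,c}>n_{e,c}+1$ for some $c$. Over the remaining episodes, $\sum_{e,c}N_{e,c}/(n_{e,c}+1)\lesssim C\iota$. Thus $\mathbb E\sum_e\bar u_e\lesssim C\iota+CK\iota^3/\vartheta_0$. Also $\mathbb E\sum_e\sqrt{\xi_e}\lesssim\iota$. It follows that
$$\mathbb E\sum_{e\le N}(G^*_e-G_e)\lesssim h\big(\iota^2\sqrt{NCD}+C\iota\big).\tag{A4}$$

**Conclusion.** Average (A3) or (A4) over the episode lengths. Since $\mathbb EN\le1+T/H\le2T/H$, $h\lesssim H\iota$, and $CH\le\sqrt{CHT}$, the quantity (A1) is $O(\iota^4\sqrt{CHDT})$.

For a fixed structure there are finitely many deterministic $T$-step agents, and their regrets are bounded. By the minimax theorem, $\inf_{\text{agent}}\sup_p\mathfrak R_T$ equals the supremum of the optimal Bayesian regret over finitely supported priors. This gives the bound on $\mathfrak R_T^*$. ∎

## Appendix B. The Lower Bound: Proof of Theorem 2

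### Appendix B.1. Notations

The notation of Appendix A is not used here. We take $C'=C-1$ noisy classes and one class whose distribution is a point mass. Let $k=\lfloor K/2\rfloor$. An outcome of a noisy class is a pair $(j,y)$, where $j$ is uniform on $[k]$ and $y\in\{\pm1\}$ has conditional mean $\theta(j)$. For $v\in\{\pm1\}^k$, the sign $y\,v(j)$ has mean
$$\langle v,\theta\rangle=\frac1k\sum_jv(j)\theta(j).$$

The next lemma, proved in Appendix C.6, supplies a menu of vectors at every sample size. Each vector looks poor under the posterior, yet the menu often contains a good one. The *advice* in the lemma will be built into the known MDP.

**Lemma B1.** *There is a universal $\kappa_2>0$ with the following property. Let $n$, $B$, and $L\le B$ be positive integers. Put*
$$m=\Big\lceil\frac B{C'L}\Big\rceil,\qquad\varepsilon=\sqrt{B/n},$$
*and assume $mB\le\kappa_2\min\{k,n\}$. Then there is a finitely supported joint law of $\theta\in[-\frac12,\frac12]^k$ and an advice variable $\mathcal V$ such that the following holds for every $n'\le n$. If $X$ consists of $n'$ independent outcomes with parameter $\theta$, there is a menu $\mathcal M\subseteq\{\pm1\}^k$, determined by $\mathcal V$ and the outcome counts of $X$, for which:*

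1. *$|\mathcal M|\le2^{L-1}$ if $C'=1$, and $|\mathcal M|\le B\,2^{L-1}$ otherwise;*
2. *every $v\in\mathcal M$ satisfies $\mathbb E\big[|\langle v,\theta\rangle|\bigm|\mathcal V,X\big]\le\varepsilon/100$;*
3. *the probability $q=\mathbb P\big(\exists v\in\mathcal M:\langle v,\theta\rangle\ge\varepsilon/8\bigm|\mathcal V,X\big)$ satisfies $\mathbb E\min\{1,C'q\}\gtrsim1$.*

### Appendix B.2. Proof of Theorem 2

**Parameters.** Let $h$ be the largest odd integer at most $H$, so that $h\ge H/3$. Put
$$\ell=\lceil4H\log T\rceil,\qquad R=\Big\lfloor\frac T{C'\ell}\Big\rfloor,\qquad n=Rh.$$
Let $L_1=\lfloor h\log_2A\rfloor$ if $C'=1$, and $L_1=\lfloor\frac h2\log_2A\rfloor$ otherwise. For a small universal $\kappa_3$, set
$$B=\Big\lfloor\kappa_3\min\Big\{K,\ R,\ \sqrt{C'L_1\min\{K,n\}}\Big\}\Big\rfloor,\qquad L=\min\{L_1,B\}.$$
If $\kappa_0$ is large, then $B\ge1$ and $R\ge2$. Since $mB\le B+B^2/(C'L)$, Lemma B1 applies. We also have $\varepsilon\sqrt h=\sqrt{B/R}\le1$.

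The $C'$ menus together have fewer than $A^h$ elements. This is immediate for $C'=1$. For $C'>1$, it follows from $C'B\le T\le A^{h/2}$.

**The environment.** Draw $(\theta_c,\mathcal V_c)$ from Lemma B1, independently for each noisy class. Noisy outcomes arrive in *blocks* of $h$. The *level* of a class is the number of its blocks drawn so far. At level $j\le R$, the class has the menu given by the lemma with $n'=jh$, and we call the corresponding probability $q_c(j)$. At higher levels its menu is empty.

Time is divided into $C'R$ stages of length $\ell$. Each stage has five phases.

1. For $h$ steps, the agent descends an $A$-ary tree. There is a *risky* leaf $(c,v)$ for each noisy class $c$ and each $v$ in its current menu. All other leaves are *safe*.
2. At a risky leaf $(c,v)$, one block of class $c$ is drawn, and $z\in\{\pm1\}$ is the majority of its signs $y\,v(j)$. At a safe leaf, $h$ steps pass and $z=\varepsilon\sqrt h/50$.
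3. For $h$ steps, the reward is $(1+z)/2$.
4. One *forced* block is drawn. Its class cycles through the noisy classes from stage to stage.
5. The rest of the stage is idle.

All other rewards are zero. Steps that do not draw a block belong to the deterministic class, and actions matter only in phase 1.

The state records the time, the outcome counts of every class, the current node or leaf label, and the running sum of signs. Recording the counts makes the profile mappings injective. After the last stage, the process enters a closed set of $K$ states with zero reward. Given the advice, this is a finite known structure, with $\log S\lesssim CK\log T+H\log A$.

**Regret in one stage.** Let $g(u)$ be the expected majority of $h$ independent signs with mean $u$. Then $g(0)=0$ and
$$g'(u)=h\binom{h-1}{(h-1)/2}\Big(\frac{1-u^2}4\Big)^{(h-1)/2}.$$
So $0\le g'\le\sqrt h$ everywhere, and $g'\ge\sqrt h/3$ when $|u|\le h^{-1/2}$.

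A leaf with $\langle v,\theta_c\rangle\ge\varepsilon/8$ therefore has $\mathbb E[z\mid\theta_c]\ge\varepsilon\sqrt h/24$, which beats the safe leaves. By part 2 of Lemma B1, every risky leaf has posterior mean of $z$ at most $\varepsilon\sqrt h/100$, which is worse than the safe leaves.

The likelihood factorizes over classes, whatever the agent does. Hence the $\theta_c$ are independent under the posterior, and each has the posterior used in the lemma. With $q_c$ evaluated at the current levels, a leaf of the first kind exists with posterior probability
$$1-\prod_c(1-q_c)\gtrsim\sum_c\min\{q_c,1/C'\}.$$

The sum of gaps in a stage is at least their discounted sum. Given $p$, the expectation of the latter is at least the best discounted stage reward, minus the agent's, minus $\gamma^\ell H$. Phase 3 has discounted weight $\gamma^{2h}(1-\gamma^h)H\gtrsim H$, and the agent learns nothing during phase 1. So, apart from an error $\gamma^\ell H\le T^{-3}$, the Bayesian regret of a stage is at least a constant times
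$$H\varepsilon\sqrt h\ \mathbb E\Big[\sum_c\min\{q_c,1/C'\}+2\,\mathbb I\{\text{a risky leaf is chosen}\}\Big].\tag{B1}$$

**Summing over stages.** Fix a class $c$ and a level $1\le j<R$. If blocks $j$ and $j+1$ of that class are both forced, then the class is at level $j$ at the start of exactly $C'$ stages. These stages contribute $\min\{1,C'q_c(j)\}$ to the sum of the brackets in (B1).

Each risky choice spoils this property for at most two pairs $(c,j)$, and it contributes 2 itself. On every path, the brackets therefore sum to at least
$$\sum_c\sum_{j=1}^{R-1}\min\{1,C'q_c(j)\}.$$
The law of $q_c(j)$ does not depend on the agent, because the first $jh$ outcomes of class $c$ are i.i.d. given $\theta_c$. By part 3 of Lemma B1, the Bayesian regret is at least a constant times
$$H\varepsilon\sqrt h\,C'R=HC'\sqrt{BR}\gtrsim\sqrt{\frac{CHBT}{\log T}}.$$
The errors, which total at most $T^{-2}$, are absorbed when $\kappa_0$ is large.

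Finally, $B\gtrsim\min\{D,T/(CH)\}/\log T$, which gives the claimed rate. The bound holds on average over the advice for every agent that knows the advice. Hence it holds for the optimal Bayesian regret under some fixed value of the advice, and that value defines the required structure. ∎

## Appendix C. Proofs of Technical Lemmas

### Appendix C.1. Proof of Lemma A1

Write $\Sigma=\sum_ik_i$. Let $\mathsf P^j$ follow $\mathsf P$ while the running sum of the $k_i$, including the current term, is at most $4^{-j}$, and follow $\mathsf Q$ from then on. Then $\mathsf P^j=\mathsf Q$ for large $j$, and $\mathrm{TV}(\mathsf P,\mathsf P^0)\le\mathsf P(\Sigma>1)$.

The laws $\mathsf P^{j-1}$ and $\mathsf P^j$ agree with $\mathsf P$ until the running sum exceeds $4^{-j}$. From that moment, their conditional KL divergence is at most $4^{1-j}$. By Pinsker's inequality,
$$\mathrm{TV}(\mathsf P,\mathsf Q)\le\mathsf P(\Sigma>1)+\sqrt2\sum_{j\ge1}2^{-j}\,\mathsf P\big(\sqrt\Sigma>2^{-j}\big)\le3\,\mathbb E_{\mathsf P}\sqrt\Sigma.\qquad∎$$

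### Appendix C.2. Proof of Lemma A2

Let $\delta=\mathrm{TV}(\mathsf P_e^*,\mathsf P_e)$. The total cost of the kept steps lies in $[0,1]$, so $\sum_cd_cu_c\le\bar u_e+\delta$. The triangle inequality gives
$$\delta\le\vartheta+\tfrac12(\bar u_e+\delta)+\mathrm{TV}(\mathsf P_e,\mathsf Q).$$
That is, $\delta\le2\vartheta+\bar u_e+2\mathrm{TV}(\mathsf P_e,\mathsf Q)$.

Give a trajectory the score $h$ if it is cut, and its total reward otherwise. The expert's reward is at most its score, and the real episode is cut with probability at most $\bar u_e$. Hence $\mathbb E_e[G_e^*-G_e]\le h(\delta+\bar u_e)$. ∎

### Appendix C.3. Proof of Lemma A3

For $t\ge t_e$, define
$$\chi_c(t)=\mathbb E\Big[\mathrm{KL}\big(\mathbb E[p_c\mid\mathcal F_t,Z_e]\,\big\|\,\bar p_c^{\,t}\big)\Bigm|\mathcal F_t\Big].$$
Then $\chi_c(t_e)=I_{e,c}$. The difference
$$\phi_c(t)-\chi_c(t)=\mathbb E\Big[\mathrm{KL}\big(p_c\,\big\|\,\mathbb E[p_c\mid\mathcal F_t,Z_e]\big)\Bigm|\mathcal F_t\Big]$$
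is a supermartingale, again because more information lowers the Bayes risk.

Given $\mathcal F_t$, the action $a_t$ is independent of $(p,Z_e)$. Revealing it changes neither $\phi_c$ nor $\chi_c$, so we may apply optional stopping at the time of a visit. If $\tau$ is the time of any of the next $w_{e,c}$ visits to $c$, we obtain
$$I_{e,c}\le\mathbb E_e\chi_c(\tau)+\phi_c(t_e)-\mathbb E_e\phi_c(\tau)\le\mathbb E_e\chi_c(\tau)+\Delta_{e,c}.$$

Sum over these visits and over the classes. All the times involved are distinct, and $\chi_c\ge0$, so
$$\sum_cw_{e,c}(I_{e,c}-\Delta_{e,c})_+\le\mathbb E_e\sum_{t\ge t_e}\chi_{c_t}(t).$$
The term $\chi_{c_t}(t)$ is the mutual information between $Z_e$ and $x_t$, given the history and $a_t$. By the chain rule, the right side is at most the entropy of $Z_e$, which is at most $h\log(AK)=L$. ∎

### Appendix C.4. Proof of Lemma A4

If the $n$-th visit to class $c$ occurs in episode $e$, then $(n-h)_+\le n_{e,c}<n$.

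For the first claim, the first $h$ visits to each class contribute at most 1. For $j\ge1$, we have $1/w(j)\le1/(\lambda j)+C/(\lambda T)$. Summing over the at most $T'$ visits gives $O(C\iota/\lambda)$.

For the second claim, fix $c$ and let $\psi(n)=\mathbb E\phi_c(\tau_c(n))$. This sequence is nonincreasing. By Lemma A5 and the optimality of the posterior mean,
$$\psi(n)\le\min\{\log K,\ K/(n+1)\}.$$
On the interval $\tau_c((n-h)_+)\le t\le\tau_c(n+w(n))$, the process
$$\Gamma_n(t)=\phi_c(t)-\mathbb E\big[\phi_c(\tau_c(n+w(n)))\mid\mathcal F_t\big]$$
is a supermartingale with values in $[0,\log K]$. If visit $n$ occurs in episode $e$, then $t_e$ lies in this interval and $\Delta_{e,c}\le\Gamma_n(t_e)$. Integrating Ville's maximal inequality from $1/T'$ to $\log K$ gives
$$\mathbb E\sup_t\Gamma_n(t)\le\frac1{T'}+\log(T'\log K)\,\big(\psi((n-h)_+)-\psi(n+w(n))\big).$$

Sum over $n\le T'$. Each difference $\psi(j)-\psi(j+1)$ appears at most $h+w(j)\le2h+\lambda\min\{j,T/C\}$ times. Summation by parts then gives
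$$\mathbb E\sum_eN_{e,c}\Delta_{e,c}\lesssim1+\iota\Big(h\log K+\lambda\sum_{j=1}^{\lceil T/C\rceil}\psi(j)\Big)\lesssim\iota^2(L+\lambda K').\qquad∎$$

### Appendix C.5. Proof of Lemma A5

These bounds are standard. Given $p$, the outcomes of each class are i.i.d. The first bound follows from Jensen's inequality and $\mathbb E[1/(n_x+1)\mid p]\le1/((n+1)p_c(x))$.

The second is immediate for $n=0$. For $n\ge1$, the inequality $\log u\le u-1$ gives
$$\mathrm{KL}(p_c\|\hat p_{c,n})\le\frac1n\sum_x\frac{(np_c(x)-n_x-1)^2}{n_x+1}.$$
By Bernstein's inequality and a union bound over $c$, $x$, and $n$, with probability at least $1-T^{-3}$ we have $|n_x-np_c(x)|\lesssim\sqrt{n_x\iota}+\iota$ throughout. Each summand is then $O(\iota^2)$. ∎

### Appendix C.6. Proof of Lemma B1

In this proof, logarithms and information are in bits, and $\kappa_2$ is sufficiently small. Note that $B/C'\le mL\le2B$.

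**Step 1: the parameter.** Draw $w_1,\dots,w_{2m}$ independently and uniformly from $\{\pm1\}^k$, and set
$$\theta(j)=\tfrac12\sin\Big(\varepsilon\sum_{i=1}^{2m}w_i(j)\Big).$$
Then $\mathbb E\theta(j)^2\le m\varepsilon^2/2$. Since $m\varepsilon^2\le\kappa_2$,
$$\mathbb E\langle w_i,\theta\rangle=\tfrac12\sin\varepsilon\,(\cos\varepsilon)^{2m-1}\in[\varepsilon/4,\varepsilon/2].$$
The variance of $\langle w_i,\theta\rangle$ is at most $m\varepsilon^2/k\le\kappa_2\varepsilon^2$. Therefore
$$\mathbb P\big(\langle w_i,\theta\rangle<\varepsilon/8\big)\le0.1,\qquad\mathbb E|\langle w_i,\theta\rangle|\le\varepsilon.\tag{C1}$$
Deleting $w_i$ from the sum changes each $\theta(j)$ by at most $\varepsilon/2$. Comparing with the resulting outcome distribution gives
$$I\big(w_i;X\mid(w_{i'})_{i'\ne i}\big)\le n\varepsilon^2=B.\tag{C2}$$

**Step 2: the advice.** Let $B'=64B$. For each $i\le m$, form a table with rows $b=0,\dots,B'-1$. Row $b$ holds $2^b$ independent uniform vectors. Choose a row $b_i$ uniformly. With probability $1/2$, *plant* $w_i$ in the table by overwriting a uniformly chosen entry of row $b_i$.

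If $C'=1$, discard every row except $b_i$ and set $\nu=1$. Otherwise keep all rows and set $\nu=B'$. Finally, draw $r$ uniformly from $\{0,\dots,m-1\}$. The advice $\mathcal V$ consists of the $m$ tables, the number $r$, and the vectors $w_{m+1},\dots,w_{m+r}$.

Let $\mathcal G_i$ consist of $X$ and all the advice except table $i$. Put $\Lambda_i(v)=2^k\,\mathbb P(w_i=v\mid\mathcal G_i)$. An entry $a$ in row $b$, holding the vector $v_a$, has weight $\pi_a=2^{-b}/(2\nu)$. The weights in a table sum to $1/2$. By Bayes' rule, the posterior law of $w=(w_1,\dots,w_{2m})$ given $(\mathcal V,X)$ is
$$\frac{\frac12\,\mathbb P(\cdot\mid\mathcal G_i)+\sum_a\pi_a\Lambda_i(v_a)\,\mathbb P(\cdot\mid\mathcal G_i,w_i=v_a)}{\frac12+\sum_a\pi_a\Lambda_i(v_a)},\tag{C3}$$
where $a$ runs over table $i$. The term for $a$ corresponds to planting at $a$.

Call an entry $a$ in row $b$ of table $i$ *listed* if
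$$b-\log\Lambda_i(v_a)\in[20,\,20+L).\tag{C4}$$
By (C3), a listed entry is the planted one with posterior probability at most $2\pi_a\Lambda_i(v_a)\le2^{-20}/\nu$. Let $\mathcal M_0$ be the set of vectors that occur in listed entries and satisfy part 2 of the lemma. All posterior quantities, and hence $\mathcal M_0$, depend on $X$ only through its counts.

**Step 3: one planted vector.** Let $F_i$ be the event that $w_i$ is planted and its entry is listed, and put $\eta=L/(2B')$. The planting is independent of $(w,\mathcal G_i)$, and exactly $L$ integers $b$ satisfy (C4). Hence
$$\mathbb P(F_i\mid w,\mathcal G_i)\le\eta,\tag{C5}$$
with equality when $-20\le\log\Lambda_i(w_i)\le43B$.

The quantity $\log\Lambda_i(w_i)$ is an information density. It is below $-20$ with probability at most $2^{-20}$. By (C2), its mean is $I(w_i;\mathcal G_i)\le B$, so its positive part has mean at most $B+1\le2B$. Markov's inequality gives $\mathbb P(F_i)\ge0.9\eta$.

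We next check that a listed planted vector usually satisfies part 2. Let $\theta'$ be an independent draw from the law of $\theta$ given $\mathcal G_i$, so that $I(w_i;\theta')\le B$. Put
$$\zeta=\frac{\sum_jw_i(j)\theta'(j)}{\sqrt{\sum_j\theta'(j)^2}},$$
with $\zeta=0$ if $\theta'=0$. If $w_i$ and $\theta'$ were independent, we would have $\mathbb Ee^{\zeta^2/4}\le\sqrt2$. The Donsker–Varadhan inequality therefore gives $\mathbb E\zeta^2\le8B$. By Cauchy–Schwarz,
$$\mathbb E|\langle w_i,\theta'\rangle|\le2\varepsilon\sqrt{mB/k}\le2\varepsilon\sqrt{\kappa_2}.$$

Let $f(v)=\mathbb E[|\langle v,\theta\rangle|\mid\mathcal V,X]$. Expand $f(w_i)$ using (C3), and bound the denominator below by $1/2$. On $F_i$, the planted entry has weight at most $2^{-20}$. The event $F_i$ does not depend on the other entries of table $i$. Averaged over those entries, their terms in the numerator sum to at most $\frac12\mathbb P(\cdot\mid\mathcal G_i)$. With (C5) and (C1), this gives
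$$\mathbb E\big[f(w_i)\mathbb I_{F_i}\big]\le\eta\Big(2^{-20}\,\mathbb E|\langle w_i,\theta\rangle|+2\,\mathbb E|\langle w_i,\theta'\rangle|\Big)\le\frac{\eta\varepsilon}{1000}.$$

Let $E_i$ be the event that $F_i$ holds, $f(w_i)\le\varepsilon/100$, and $\langle w_i,\theta\rangle\ge\varepsilon/8$. Markov's inequality, (C1), and (C5) show that
$$\mathbb P(E_i)\ge0.7\eta.\tag{C6}$$

**Step 4: two planted vectors.** Suppose $m\ge2$. We prove that
$$\mathbb P(F_1\cap F_2)\lesssim\eta/m.\tag{C7}$$
Let $\mathcal G$ consist of $X$ and all the advice except tables 1 and 2. Put $\Lambda_i^0(v)=2^k\,\mathbb P(w_i=v\mid\mathcal G)$ and
$$J=\log\frac{\mathbb P(w_1,w_2\mid\mathcal G)}{\mathbb P(w_1\mid\mathcal G)\,\mathbb P(w_2\mid\mathcal G)}.$$

For fixed $r$, the vectors $w_2$ and $w_{m+r+1}$ are exchangeable given $(w_1,\mathcal G)$. Write $\mathcal T$ for tables $3,\dots,m$. Averaging over $r$ and using the chain rule and (C2),
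$$\mathbb EJ=\frac1m\sum_{r=0}^{m-1}I\big(w_1;w_{m+r+1}\mid X,\mathcal T,w_{m+1},\dots,w_{m+r}\big)\le\frac Bm.$$
Hence $\mathbb E|J|\le B/m+2$.

For $i=1,2$, let $\delta_i=\log(\Lambda_i(w_i)/\Lambda_i^0(w_i))$. Apply (C3) to table 2, with $\mathcal G$ in place of $\mathcal G_2$. This gives
$$2^{\delta_1}=\frac{\frac12+\alpha\,2^J+U}{\frac12+\alpha+U'}.$$
Here $\alpha\ge0$ comes from the planted entry of table 2, if there is one. The terms $U,U'\ge0$ come from its other entries, and each has mean at most $1/2$ given $(w,\mathcal G,b_2)$. Thus
$$|\delta_1|\le\max\{|J|,\ \log(1+2U),\ \log(1+2U')\}.$$
By Markov's inequality,
$$\mathbb P\big(|\delta_1|\ge s\mid w,\mathcal G,b_2\big)\le4\cdot2^{-s}\qquad\text{for }s>|J|.\tag{C8}$$

Let $s_2$ be the distance from $b_2-\log\Lambda_2^0(w_2)$ to the interval $[20,20+L]$. On $F_2$ we have $s_2\le|\delta_2|$. So $F_2\cap\{|\delta_2|\le|\delta_1|\}$ implies $s_2\le|\delta_1|$. This last event does not involve table 1, so conditionally on it $F_1$ still has probability at most $\eta$.

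Since $b_2$ is uniform and independent of $(w,\mathcal G)$, summing (C8) over its values gives
$$\mathbb P(s_2\le|\delta_1|)\lesssim\frac{L+\mathbb E|J|}{B'}\lesssim\frac1m.$$
The case $|\delta_1|\le|\delta_2|$ is symmetric. This proves (C7).

**Step 5: the menu often contains a good vector.** Let $M=\sum_{i\le m}\mathbb I_{E_i}$ and $q_0=\mathbb P(M\ge1\mid\mathcal V,X)$. If $M\ge1$, then $\mathcal M_0$ contains a vector $v$ with $\langle v,\theta\rangle\ge\varepsilon/8$. By (C5), (C6), and (C7),
$$\mathbb EM\gtrsim m\eta\gtrsim1/C',\qquad\mathbb EM^2\lesssim m\eta.\tag{C9}$$
If $C'=1$, the second-moment inequality gives $\mathbb Eq_0\gtrsim1$.

Now let $C'>1$, and put $\bar M=\mathbb E[M\mid\mathcal V,X]$. By (C3), $\bar M\le\sum_i\bar M_i$, where $\bar M_i$ is the sum of $2\pi_a\Lambda_i(v_a)$ over the listed entries of table $i$. Each such term is at most $2^{-20}/B'\le\eta$.

Given $\mathcal G_i$ and the planting position, the unplanted entries are independent. Their total contribution to $\bar M_i$ has mean at most
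$$\frac1{B'}\sum_b\mathbb P\big(b-\log\Lambda_i(w_i)\in[20,20+L)\bigm|\mathcal G_i\big)\le\frac L{B'}=2\eta.\tag{C10}$$
It follows that $\mathbb E\bar M_i^2\lesssim\eta^2$, and so $\mathbb E\bar M^2\lesssim(m\eta)^2$.

By the Paley–Zygmund inequality, $\bar M\gtrsim m\eta$ with constant probability. By (C9) and Markov's inequality, we can also require $\mathbb E[M^2\mid\mathcal V,X]\lesssim m\eta$ and keep a constant probability. On this event,
$$q_0\ge\frac{\bar M^2}{\mathbb E[M^2\mid\mathcal V,X]}\gtrsim\frac1{C'}.$$
In both cases, $\mathbb E\min\{1,C'q_0\}\gtrsim1$.

**Step 6: shortening the menu.** A listed entry in row $b$ has $\Lambda_i(v_a)>2^{b-20-L}$. The calculation in (C10) therefore bounds the expected number of listed unplanted entries in one table by $2^{20+L}L\,\nu/B'$. The expected number of listed planted entries is at most $m\eta\le1$. Since $mL\le2B$, we get $\mathbb E|\mathcal M_0|\lesssim\nu2^L$.

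Split $\mathcal M_0$ by a fixed rule into as few parts as possible, each of the size allowed in part 1. Let $\mathcal M$ be the part with the largest posterior probability of containing a vector $v$ with $\langle v,\theta\rangle\ge\varepsilon/8$. By Markov's inequality, the number of parts is bounded by a constant outside an event of arbitrarily small constant probability. Outside that event, $q\gtrsim q_0$. This proves part 3. Parts 1 and 2 hold by construction. ∎
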